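# A Short Proof of a Corrected Error Comparison for Structured Least Squares With Bounded Data Uncertainties

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pilanci, Arikan and Pinar gave a condition under which structured least squares with bounded data uncertainties (SLS-BDU) should have a mean-squared error (MSE) below the asymptotic MSE of structured total least squares (STLS). The theorem is false as printed. It fails for a $3\times2$ system in which the exact MSE of STLS equals the asymptotic value they use. We give a short proof of a corrected comparison with that value in the same setting: a deterministic structured perturbation of the matrix, white noise, and an unweighted uncertainty ball. The proof uses the triangle inequality, the Cauchy–Schwarz inequality and one second moment. A refinement shows that, for $m$ equations in $n<m$ unknowns, the printed condition suffices if it holds with a margin of a factor $m+n$. No factor below $m/82$ suffices for all structures.**

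***Index Terms*—Bounded data uncertainties, errors-in-variables, least squares, mean-squared error, structured total least squares.**

## I. Introduction

Deconvolution, linear prediction and system identification all lead to overdetermined equations $Ax\approx y$ whose coefficient matrix is structured and known only approximately. Total least squares [1] and its structured version STLS [2] alter the data until the equations are consistent, which can amplify noise. Min-max methods guard instead against the worst residual [3] or the worst regret [4] over an uncertainty set. The bounded errors-in-variables model [5] minimizes the best residual over such a set. Pilanci, Arikan and Pinar [6] studied the structured form of this last approach, called SLS-BDU.

The main guarantee of [6] is its Theorem 3.2. It gives an explicit condition, favoring a low signal-to-noise ratio (SNR) and an ill-conditioned true matrix, under which SLS-BDU is to have smaller MSE than STLS asymptotically. A low-SNR advantage is also asserted in the thesis [7]. We know of no independent proof and of no published correction.

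Our aim was a simpler proof of this theorem at full strength. **That aim cannot be met, because the printed statement is false.** We prove the following instead, in the setting of that theorem.

1. The conclusion holds under a corrected condition, with a proof of a few lines (Theorems 3.1 and 3.2). The comparison is with the value that [6] assigns to the asymptotic MSE of STLS.
2. A refined MSE bound holds, which reduces to the bound used in [6] when the uncertainty radius is zero (Theorem 3.4).
3. The printed theorem and the MSE bound behind it both fail. Over all structures, the margin needed to repair the printed condition is of order $m$ (Theorem 4.2).

The simplification comes from bounding the error for each noise realization by a quantity that does not involve the optimizer. One then needs no bias–variance decomposition and no moments of a random pseudoinverse.

Section II recalls the estimators and the printed claim. Section III proves the corrected results, and Section IV gives the counterexamples.

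## II. Review of the Estimators and the Existing Analysis

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, $A^\dagger$ for the pseudoinverse, and $(t)_+^2$ for $\max(t,0)^2$. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$.

### A. The Model

Let $m>n$, fix $A_1,\dots,A_p\in\mathbb R^{m\times n}$, and put $\Delta(\beta)=\sum_i\beta_iA_i$. The data are

$$y=A_0x+w,\qquad A=A_0+\Delta(\theta).$$

Here $x$, $\theta$ and $A_0$ are deterministic, and $A_0$ has full column rank. The noise satisfies $E[w]=0$ and $E[ww^T]=\sigma_w^2I$ with $\sigma_w>0$. As in [6, Thm. 3.2], the structured perturbation acts on the matrix only.

Let $\sigma_0$ and $\sigma_A$ be the smallest singular values of $A_0$ and $A$. Let $S$ be any constant such that

$$\|\Delta(\beta)\|\le S\|\beta\|\quad\text{for all }\beta\in\mathbb R^p.\tag{1}$$

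Appendix A checks (1) for the three values of $S$ used in [6].

### B. The Two Estimators

Put $A(\alpha)=A+\Delta(\alpha)$. STLS finds the shortest $\alpha$ for which $A(\alpha)v=y$ is solvable, and returns the solution $v$. SLS-BDU with radius $\rho\ge0$ returns $\hat x$, where $(\hat x,\alpha^*)$ is any measurable choice of minimizer in

$$\min_v\ \min_{\|\alpha\|\le\rho}\ \|A(\alpha)v-y\|.$$

Suppose that $\lambda\triangleq\sigma_A-\rho S$ is positive. By (1), $\|A(\alpha)h\|\ge\lambda\|h\|$ for all $h$ and all $\|\alpha\|\le\rho$. Thus these matrices have full column rank, the minimum is attained, and

$$\hat x=A(\alpha^*)^\dagger y,\qquad \|A(\alpha^*)^\dagger\|\le1/\lambda.\tag{2}$$

### C. The Printed Comparison

In [6, eq. (53)], the asymptotic MSE of STLS is taken to be

$$M_0\triangleq\sigma_w^2\|A_0^\dagger\|_F^2\ \ge\ \sigma_w^2/\sigma_0^2.\tag{3}$$

This is the MSE of $A_0^\dagger y$, the least squares estimate computed with the true matrix. We use the same benchmark, but do not claim that STLS attains it in general. Define

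$$G\triangleq(\rho+\|\theta\|)^2S^2\|x\|^2/\sigma_w^2 .$$

Theorem 3.2 of [6] asserts that $E\|\hat x-x\|^2<M_0$ whenever

$$\frac Gn+1\le\left(\frac{\sigma_A-\rho S}{\sigma_0}\right)_+^2.\tag{4}$$

Its proof passes through the two bounds

$$E\|\hat x-x\|^2\le\Big(\|x\|^2E\|A(\alpha^*)-A_0\|^2+n\sigma_w^2\Big)E\|A(\alpha^*)^\dagger\|^2\le\frac{\sigma_w^2}{\lambda^2}(G+n),\tag{5}$$

which are [6, Thm. 3.1] and [6, eq. (52)].

Two gaps affect the conclusion. First, the derivation of (5) averages over $w$ as if $\alpha^*$ were independent of it, although $\alpha^*$ is fitted to $y$. The extra cost of such a search is well known in statistics [8], [9]. Second, (4) and (5) together give only $n\sigma_w^2/\sigma_0^2$, which is $n$ times the lower bound in (3). Section IV turns each gap into a counterexample.

## III. A Corrected Error Analysis of SLS-BDU

### A. An MSE Bound

*Theorem 3.1:* If $\lambda>0$ and $\theta\ne0$, then

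$$E\|\hat x-x\|^2\le\frac{\sigma_w^2}{\lambda^2}\left[G+\Big(1+\frac{\rho}{\|\theta\|}\Big)m\right].\tag{6}$$

*Proof:* Let $z=y-Ax=w-\Delta(\theta)x$. By (2), $\hat x-x=A(\alpha^*)^\dagger\big(z-\Delta(\alpha^*)x\big)$. The triangle and Cauchy–Schwarz inequalities give

$$\lambda^2\|\hat x-x\|^2\le\big(\|z\|+\rho S\|x\|\big)^2\le(\|\theta\|+\rho)\left(\frac{\|z\|^2}{\|\theta\|}+\rho S^2\|x\|^2\right).\tag{7}$$

Take expectations and use $E\|z\|^2=\|\Delta(\theta)x\|^2+m\sigma_w^2\le\|\theta\|^2S^2\|x\|^2+m\sigma_w^2$. ∎

### B. Comparison With the STLS Benchmark

*Theorem 3.2:* If

$$G+2m\le\left(\frac{\sigma_A-\rho S}{\sigma_0}\right)_+^2,\tag{8}$$

then $E\|\hat x-x\|^2<\sigma_w^2/\sigma_0^2\le M_0$.

*Proof:* Condition (8) gives $\sigma_0+\rho S<\sigma_A$, while (1) gives $\sigma_A\le\sigma_0+\|\theta\|S$. Hence $\lambda>0$ and $\rho<\|\theta\|$. By (6), the MSE is strictly less than $\sigma_w^2(G+2m)/\lambda^2$, which is at most $\sigma_w^2/\sigma_0^2$ by (8). ∎

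*Remark 1:* The qualitative message of [6] survives. If the true matrix is so ill-conditioned that $\sigma_0<\lambda/\sqrt{2m}$, then SLS-BDU beats the benchmark at every sufficiently low SNR. The plan of bounding the MSE through $S$ and $\lambda$ and comparing it with (3) is that of [6].

### C. A Refinement for Small Radii

The corrected comparison is now proved. This subsection improves its constant by using the fact that, for small $\rho$, the estimator is nearly blind to noise orthogonal to the range of $A$.

Write $s=\sigma_A$ and $\varepsilon=\rho S$, and assume $\varepsilon<s$. With $P=AA^\dagger$, define a seminorm and an effective dimension by

$$\|u\|_*^2\triangleq\frac{s\|Pu\|^2+\varepsilon\|u\|^2}{s+\varepsilon}\le\|u\|^2,\qquad d\triangleq\frac{sn+\varepsilon m}{s+\varepsilon}<\frac{m+n}{2}.$$

The next lemma is a least squares perturbation bound of the classical kind studied by Wedin [10] and surveyed by Stewart [11]. We derive the form we need from Thales' theorem.

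*Lemma 3.3:* If $\lambda>0$ and $\|\alpha\|\le\rho$, then $\lambda\|A(\alpha)^\dagger u\|\le\|u\|_*$ for all $u\in\mathbb R^m$.

*Proof:* Let $h=A(\alpha)^\dagger u$ and $t=\|Ah\|\ge s\|h\|$. We may assume $t>0$. Since $A(\alpha)h$ is orthogonal to $u-A(\alpha)h$, we have $\|A(\alpha)h-u/2\|=\|u\|/2$. Therefore

$$\|Ah-u/2\|\le\|u\|/2+\varepsilon t/s.$$

Square this, use $\langle Ah,u\rangle\le t\|Pu\|$, and divide by $t$ to obtain

$$(1-\varepsilon^2/s^2)\,t\le\|Pu\|+(\varepsilon/s)\|u\|.$$

Since $t\ge s\|h\|$, it follows that

$$(s-\varepsilon)\|h\|\le\frac{s\|Pu\|+\varepsilon\|u\|}{s+\varepsilon}\le\|u\|_*,$$

where the last step is convexity of the square. ∎

*Theorem 3.4:* If $\lambda>0$ and $\theta\neq0$, then

$$E\|\hat x-x\|^2\le\frac{\sigma_w^2}{\lambda^2}(G+N),\qquad N\triangleq\Big(1+\frac\rho{\|\theta\|}\Big)d.\tag{9}$$

Under these assumptions, the MSE is below $M_0$ whenever $G+N<\lambda^2\|A_0^\dagger\|_F^2$. Moreover, Theorem 3.2 holds with $m+n$ in place of $2m$.

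*Proof:* By Lemma 3.3,

$$\lambda\|\hat x-x\|\le\|z-\Delta(\alpha^*)x\|_*\le\|z\|_*+\rho S\|x\|.$$

So (7) holds with $\|z\|_*$ in place of $\|z\|$. Since $P$ has rank $n$, we have $E\|z\|_*^2=\|\Delta(\theta)x\|_*^2+d\sigma_w^2$, and (9) follows. For the last assertion, repeat the proof of Theorem 3.2, noting that $\rho<\|\theta\|$ implies $N<m+n$. ∎

*Remark 2:* Bound (9) is the last expression in (5) with $n$ replaced by $N$, and $N\to n$ as $\rho\to0$. Excluding $\theta=0$ loses no valid case of the printed comparison. Indeed, if $\theta=0$, then (4) forces $\rho S=0$, so that $\hat x=A_0^\dagger y$ and the MSE equals $M_0$.

*Remark 3:* For a feasible $\alpha$ chosen independently of $w$, the final bound in (5) does hold for the estimate $A(\alpha)^\dagger y$. Let $P_\alpha$ be the orthogonal projector onto the range of $A(\alpha)$. Then $\lambda\|A(\alpha)^\dagger y-x\|\le\|P_\alpha(w-\Delta(\theta+\alpha)x)\|$. Given $\alpha$, the right side has second moment at most $\sigma_w^2(G+n)$.

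## IV. Estimator Performance in a Family of Counterexamples

### A. The Family

Let $p=m-n$, and let the entries of $w$ be independent standard Gaussians or independent uniform signs, so that $\sigma_w=1$. Choose $s>1$, $0<\rho<s$, and $\xi\ge0$ with $\xi\ne1$. Set

$$A_0=[\,e_1,\ se_2,\ \dots,\ se_n\,],\qquad A_i=[\,e_{n+i},\ 0,\ \dots,\ 0\,]\quad(1\le i\le p),$$

$$\theta=(\sqrt{s^2-1},0,\dots,0)^T,\qquad x=(\xi,0,\dots,0)^T.$$

The structure is nonoverlapping, with $S=1$. The columns of $A$ are orthogonal and have length $s$. Thus $\sigma_0=1$, $\sigma_A=s$ and $G\le(s+\rho)^2\xi^2$.

*Lemma 4.1:* In this family, STLS is unbiased and its exact MSE is $M_0=1+(n-1)/s^2$. The MSE of SLS-BDU is $r^2+(n-1)/s^2$, where $r\triangleq\big(E(\hat x_1-\xi)^2\big)^{1/2}$ satisfies

$$r\ge\xi-\frac{\sqrt{\xi^2+1+p}}{s-\rho}\tag{10}$$

and

$$r\ge\frac{\rho\sqrt p}{(s+\rho)^2}-\xi.\tag{11}$$

In particular, SLS-BDU is strictly worse than STLS when $r>1$.

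*Proof:* Let $w'=(w_{n+1},\dots,w_m)^T$. The equations $A(\alpha)v=y$ read

$$v_1=y_1,\qquad sv_j=y_j\quad(2\le j\le n),\qquad v_1(\theta+\alpha)=w'.\tag{12}$$

Almost surely $y_1\neq0$, so they have exactly one solution $(v,\alpha)$, and $v=A_0^\dagger y$. This proves the claims about STLS.

The first column $c(\alpha)$ of $A(\alpha)$ is orthogonal to the other columns, which do not depend on $\alpha$. For $\|\alpha\|\le\rho$, its length lies in $[s-\rho,s+\rho]$. Hence $\hat x_j=y_j/s$ for $j\ge2$, which gives the stated MSE. Also,

$$\hat x_1=\frac{\langle c(\alpha^*),y\rangle}{\|c(\alpha^*)\|^2},\qquad\text{where }\alpha^*\text{ maximizes }\frac{|\langle c(\alpha),y\rangle|}{\|c(\alpha)\|}\text{ over }\|\alpha\|\le\rho.$$

The feasible choices $\alpha=\pm\rho w'/\|w'\|$ give $\langle c(\alpha),y\rangle=\langle c(0),y\rangle\pm\rho\|w'\|$. One of these two numbers has modulus at least $\rho\|w'\|$, so the maximum is at least $\rho\|w'\|/(s+\rho)$. By Cauchy–Schwarz, the maximum is at most $(y_1^2+\|w'\|^2)^{1/2}$. Therefore

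$$\frac{\rho\|w'\|}{(s+\rho)^2}\le|\hat x_1|\le\frac{(y_1^2+\|w'\|^2)^{1/2}}{s-\rho}.$$

Take root mean squares and use $r\ge\big|(E\hat x_1^2)^{1/2}-\xi\big|$ to obtain (10) and (11). ∎

### B. Failure of the Printed Statements

*Example 1 (the lost factor $n$):* Take $m=3$, $n=2$, $s=100$, $\rho=1$ and $\xi=1.3$. Condition (4) holds, since

$$G/2+1\le101^2\cdot0.845+1<8621<99^2.$$

By (10), $r>1.28$. Thus SLS-BDU has MSE above $1.63$, whereas STLS has MSE $M_0=1.0001$. This refutes [6, Thm. 3.2], whether the MSE of STLS means its exact value or the benchmark (3).

Scaling $x$ and $w$ by a common factor preserves (4) and the ratio of the two errors. The failure therefore persists as $\sigma_w\to0$ at fixed SNR.

*Example 2 (dependence of $\alpha^*$ on the noise):* Take $n=1$, $s=3$, $\rho=1$, $\xi=1/4$ and $m\ge402$. Then $G\le1$, so (4) holds, and both bounds in (5) are at most $1/2$. However, (11) gives

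$$r\ge\frac{\sqrt{m-1}}{16}-\frac14>1.$$

So [6, Thm. 3.1] fails as well. As $m\to\infty$, the MSE of SLS-BDU diverges while that of STLS stays equal to $1$.

*Remark 4:* In [6], the optimal residual is assumed to be positive. With sign noise, both examples meet this assumption for every realization. By (12), a zero residual requires $\|w'\|/|y_1|$ to be within $\rho=1$ of $\|\theta\|$. In Example 1 this ratio is below $4$ while $\|\theta\|>99$. In Example 2 it exceeds $16$ while $\|\theta\|<3$.

*Remark 5:* If the first entry of the column is also allowed to vary in Example 2, the structure becomes that of an $m\times1$ Toeplitz or Hankel matrix, still with $S=1$. The proof of (11) is unchanged. Hence (5) and the comparison with $M_0$ also fail for these structures. STLS changes in this variant, and we make no claim about its exact MSE.

### C. The Size of the Necessary Correction

For $C\ge1$, say that (4) holds *with margin $C$* if it remains true when its left side is multiplied by $C$.

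*Theorem 4.2:* Fix $m>n$. In the model of Section II, condition (4) with margin $m+n$ implies $E\|\hat x-x\|^2<M_0$. Conversely, let

$$1\le C<\max\{n,\ (m-n)/81\}.$$

Then there is an $m\times n$ problem, with nonoverlapping structure and Gaussian noise, in which (4) holds with margin $C$, STLS has MSE exactly $M_0$, and SLS-BDU has larger MSE. In particular, a margin that works for all structures must be at least $m/82$.

*Proof:* See Appendix B.

## V. Conclusion

The comparison of SLS-BDU with STLS in [6] does not hold under its printed condition. For deterministic structured perturbations of the matrix and white noise, the comparison with the benchmark $M_0$ does hold under (8), and it follows from the single pointwise inequality (7). The margin needed to repair the printed condition for all structures lies between $m/82$ and $m+n$. We have not determined the best constant, nor compared SLS-BDU with the exact MSE of STLS outside the family of Section IV.

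## Appendix A: The Structure Constants

The following three values of $S$ are those of [6, eq. (22)]. We repeat their verification for completeness.

For an arbitrary structure,

$$\|\Delta(\beta)\|\le\sum_i|\beta_i|\,\|A_i\|\le\sqrt p\,\max_i\|A_i\|\,\|\beta\|,$$

so $S=\sqrt p\max_i\|A_i\|$ satisfies (1).

If the structure is nonoverlapping, meaning that the $A_i$ have disjoint supports, then

$$\|\Delta(\beta)\|^2\le\|\Delta(\beta)\|_F^2=\sum_i\beta_i^2\|A_i\|_F^2,$$

so $S=\max_i\|A_i\|_F$ satisfies (1).

For a Toeplitz or Hankel structure, the $A_i$ are the indicator matrices of the diagonals or antidiagonals. These are disjoint and have at most $n$ entries each, so $S=\sqrt n$ satisfies (1).

## Appendix B: Proof of Theorem 4.2

Since $(m+n)(G/n+1)\ge G+m+n$, the first assertion follows from Theorem 3.4. For the converse, use the family of Section IV with Gaussian noise. There, (4) holds with margin $C$ provided that

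$$C\left(\frac{(s+\rho)^2\xi^2}{n}+1\right)\le(s-\rho)^2.\tag{13}$$

If $C<n$, take $\rho=1$ and fix $\xi$ with $1<\xi<\sqrt{n/C}$. For all large $s$, (13) holds and (10) gives $r>1$.

If $C<p/81$, take $\xi=0$, $\rho=\sqrt C$ and $s=2\sqrt C$. Then (13) holds, and (11) gives $r\ge\sqrt{p/(81C)}>1$.

In both cases Lemma 4.1 gives the required instance. Finally, $m=n+p\le82\max\{n,p/81\}$. ∎
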